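# Envelope Step Sizes for Bi-level Optimization: Optimal Rates without Independence, with and without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Choné-Ducasse, Schmidt and Thrampoulidis proved a rate $\tilde O(\kappa^3/\sqrt K)$ for $K$ outer iterations of a bi-level method with envelope-type step sizes. Their upper-level step must be independent of the hypergradient estimate, its cap must decay, and every iteration needs $\Omega(K)$ lower-level samples. We remove these three requirements under the same assumptions on the problem. Our method accepts any sample-dependent step in an envelope whose upper-level cap is constant. It attains the rate $O(\kappa^3/\sqrt N)$, where $N$ is the total number of samples.

We then show that lower-level interpolation changes the exponent. If the sampled Hessians are also Lipschitz, their noise cancels, and $\tilde O(\kappa^4\epsilon^{-2})$ lower-level samples give an $\epsilon$-stationary point. Finally, we prove matching lower bounds for randomized streaming algorithms. For small $\epsilon$, the sample complexity is $\Theta(\kappa^6\epsilon^{-4})$ for every positive interpolation gap, and $\tilde\Theta(\kappa^4(\epsilon^{-2}+\sigma_f^2\epsilon^{-4}))$ in the interpolating case.

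## 1 Introduction

We consider the unconstrained stochastic bi-level problem
$$\min_x F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$
where $f=\mathbb E f(\cdot;\phi)$, $g=\mathbb E g(\cdot;\psi)$, and $g$ is strongly convex in $y$ with condition number $\kappa$. Write $z=(x,y)$ and $z^*=z^*(x)=(x,y^*(x))$. The hypergradient is [2]
$$\nabla F(x)=\nabla_xf(z^*)-\nabla^2_{xy}g(z^*)\,v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g(z^*)]^{-1}\nabla_yf(z^*).$$
The goal is an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

Fan et al. [1] choose learning rates by the stochastic Polyak step (SPS) or by stochastic line search (SLS). Their main theorem, Theorem 3 of [1], concerns updates $x^{k+1}=x^k-\alpha_kh^k$ with $\alpha_k$ in the *envelope* $[\alpha_{l,0},\alpha_{b,0}]/\sqrt{k+1}$. Lower-level noise is measured by the *interpolation gap*
$$\mathbb E\big[g(x,y^*(x);\psi)-\min_yg(x,y;\psi)\big]\le\sigma_g^2\quad\text{for all }x.\tag{1}$$

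That theorem has three limitations.

- It assumes that $\alpha_k$ is independent of $h^k$, whereas Polyak and Armijo steps are computed from the search direction.
- Its condition on the number of inner steps forces $T=\Omega(K)$, since the lower-level cap decays like $1/k$. As stated, it gives a sample complexity of order $\epsilon^{-8}$.
- Its rate does not improve when $\sigma_g=0$, the regime for which SPS and SLS were designed.

We therefore ask: **which rates are achievable with large, sample-dependent steps, and how much does interpolation help?**

### 1.1 Related Work

**Gradient-Based Bi-level Optimization.** With stochastic Hessian-vector products, Ji et al. [3] obtain the complexity $\tilde O(\kappa^9\epsilon^{-4})$, of which $\tilde O(\kappa^6\epsilon^{-4})$ are Hessian-vector products. Chen, Ji and Zhang [4] list this as the best upper bound and prove the lower bound $\Omega(\kappa^4\epsilon^{-4})$. Ying et al. [5] obtain $O(\kappa^7\epsilon^{-3})$ when the sampled $\nabla f$ and $\nabla^2g$ are also mean-square Lipschitz, which [1] does not assume. Pan and Yang [6] determine the dependence on $\epsilon$ for first-order oracles without smooth samples.

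**Adaptive Step Size.** SPS [7] and SLS [8] converge linearly on interpolating strongly convex problems. Orvieto et al. [9] study the bias caused by correlation between step and gradient. The adaptive bi-level methods of [10, 11] reduce the need to know problem constants, but they analyze particular step-size formulas. The closest precedent for our interpolation result is Iutzeler et al. [12], who show that derivatives of SGD iterates converge exponentially under interpolation.

**Borrowed Techniques.** We track $v^*$ by stochastic steps as in [13], average hypergradients as in [14], and use STORM [15] for the lower-level gradient. The inequality $\hat A^2\preceq\hat A$ for $0\preceq\hat A\preceq I$ is a standard tool for least-squares SGD. Our lower bounds use the zero-chain principle, random hidden directions and soft projection of [16, 17]. Coupling a hard function to a scalar lower-level variable appears in [6]. Our multiscale cutoffs are in the style of Whitney extension.

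## 2 Summary of Contributions

**Dependent Steps Require a Different Update.** Independence cannot simply be deleted from the general envelope result of [1]. Take $g=y^2/2$ and $f(x,y;\phi)=\sqrt{1+x^2}+\phi x$, with $\phi$ a uniform sign. Use the top of the envelope when $\phi=1$ and the bottom otherwise. Suppose $\alpha_{b,0}>\alpha_{l,0}$, and put $\tau=(\alpha_{b,0}-\alpha_{l,0})/(\alpha_{b,0}+\alpha_{l,0})$.

The iteration is then SGD with the midpoint step and the bounded direction $(1+\tau\phi)(F'+\phi)$, whose mean is $F'+\tau$. Since $F+\tau x$ is smooth and bounded below, the usual descent argument gives $\frac1K\sum_k\mathbb E|F'(x^k)+\tau|^2\to0$. Hence the average of $\mathbb E|F'(x^k)|^2$ tends to $\tau^2>0$.

**Arbitrary Steps under a Constant Cap.** Algorithm 1 first lets the rule choose its step. It then draws a number of samples proportional to that step, and refreshes the direction in the same proportion. A long step taken on a poor direction is thus followed by an equally strong contraction of the error.

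> **Algorithm 1.** Input: $N,\eta,\gamma$, envelopes $[\alpha_l,\alpha_b]$ and $[\beta_l,\beta_b]$, and $z_0=(x_0,y_0)$.
>
> Set $x^0=x_0$, $m^0=0$, $v_1=0$ and $t=0$. Let $q_0$ be the average of $N$ samples of $\nabla_yg(z_0;\psi)$. For $k=0,1,\dots$, while $t<N$:
>
> 1. Choose any $\alpha_k\in[\alpha_l,\min\{\alpha_b,(N-t)\alpha_l\}]$ and put $T_k=\lceil\alpha_k/\alpha_l\rceil$.
> 2. Repeat $T_k$ times: increase $t$ by one, choose any $\beta_t\in[\beta_l,\beta_b]$, and set
> $$x_t=x_{t-1}-(\alpha_k/T_k)m^k,\qquad y_t=y_{t-1}-\beta_tq_{t-1}.$$
> Then draw $(\phi_t,\psi_t)$ and compute
> $$\begin{aligned}q_t&=\nabla_yg(z_t;\psi_t)+(1-\gamma)\big(q_{t-1}-\nabla_yg(z_{t-1};\psi_t)\big),\\ h_t&=\nabla_xf(z_t;\phi_t)-\nabla^2_{xy}g(z_t;\psi_t)v_t,\\ v_{t+1}&=v_t-\kappa\eta\big(\nabla^2_{yy}g(z_t;\psi_t)v_t-\nabla_yf(z_t;\phi_t)\big).\end{aligned}$$
> 3. Let $I_k$ be the set of these $T_k$ times. Put
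> $$x^{k+1}=x^k-\alpha_km^k,\qquad m^{k+1}=(1-\eta T_k)m^k+\eta\textstyle\sum_{t\in I_k}h_t.$$
>
> Return $\hat x=x^k$ with probability $T_k/N$.

A step may be any measurable function of the past, including all samples that formed its direction. In particular, the Polyak formula and the bi-level line search of [1] are admissible after clipping to the envelope.

**Cancellation of Hessian Noise under Interpolation.** If $\sigma_g=0$, every sample is minimized at $y^*(x)$. Differentiating this fact gives a linear relation between the two Hessian blocks of each sample. Algorithm 2 exploits it by using one sample for both blocks. The Neumann estimator of [1] samples them separately and loses the relation.

> **Algorithm 2.** Input: $K,T,n$, an envelope $[\alpha_l,\alpha_b]$, and $(x^0,y^{-1})$.
>
> Set $a^{-1}=0$. For $k=0,\dots,K-1$:
>
> 1. Starting from $y^{k-1}$, take $T$ SGD steps on $g(x^k,\cdot)$, each with a fresh $\psi$ and any step satisfying
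> $$\tfrac12\le\beta\le\frac{2\,[g(x^k,y;\psi)-\min g(x^k,\cdot\,;\psi)]}{\|\nabla_yg(x^k,y;\psi)\|^2}.\tag{2}$$
> Call the result $y^k$, and put $z^k=(x^k,y^k)$.
> 2. With $n$ fresh samples, set $a^k=(1-\frac1\kappa)a^{k-1}+\frac1{\kappa n}\sum_{i=1}^n\nabla f(z^k;\phi_i)$.
> 3. Let $(h,v)$ be the $x$ and $y$ parts of the projection of $a^k$ onto the unit ball. Repeat $T$ times with a fresh $\psi$:
> $$(h,v)\leftarrow\big(h-\nabla^2_{xy}g(z^k;\psi)v,\ \ v-\nabla^2_{yy}g(z^k;\psi)v\big).$$
> 4. Put $h^k=h$, choose any $\alpha_k\in[\alpha_l,\alpha_b]$, and set $x^{k+1}=x^k-\alpha_kh^k$.

For 1-smooth samples, (2) holds for the Polyak step. It also holds for Armijo backtracking with constant $1/2$, halving from any initial value at least 1.

**Matching Lower Bounds.** We build a hard function from a smooth binary decision tree. Its fine scales are placed in $g$ and its coarse scales in $f$. This produces $\kappa^3\epsilon^{-2}$ stages that must be passed in order, while $\nabla^2g$ remains globally Lipschitz.

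## 3 Convergence Results

Assumptions 1–3 are the assumptions on the problem in Theorem 3 of [1], after dividing $f$ and $g$ by their largest constants. Thus $\kappa$ is a global condition number, as in the upper bounds quoted above. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only absolute positive constants.

**Assumption 1.** The function $g(x,\cdot)$ is $1/\kappa$-strongly convex and $\nabla^2g$ is 1-Lipschitz. Each $g(\cdot;\psi)$ is twice differentiable, convex in $y$, and has a 1-Lipschitz gradient in $z$.

**Assumption 2.** Both $f$ and $\nabla f$ are 1-Lipschitz, and $F(x^0)-\inf F\le\Delta$ for some $\Delta\ge1$.

**Assumption 3.** The sampled derivatives are unbiased, $\nabla f(z;\phi)$ has variance at most $\sigma_f^2\le1$, and (1) holds with $\sigma_g\le1$.

Let $D\ge1$ bound the distance from the given initial $y$ to $y^*(x^0)$. By Lemma 1(iv), $O(\kappa^3\log(2\kappa D))$ preliminary samples ensure $\mathbb E\|y_0-y^*(x^0)\|^2\le1/\kappa$. Algorithm 1 starts from such a point.

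### 3.1 Sample-dependent envelope step sizes

**Theorem 1.** Suppose Assumptions 1–3 hold. Let $\rho\ge1$, let $c_0$ be a sufficiently small absolute constant, and set
$$\eta=\min\Big\{\sqrt{\tfrac\Delta N},\tfrac1{320\rho^2\kappa^2}\Big\},\qquad\alpha_b=\frac{c_0}{\kappa^3},\qquad\alpha_l=2\eta\alpha_b,$$
$$\beta_l=\kappa\eta,\qquad\beta_b=\rho\beta_l,\qquad\gamma=320\rho\kappa\beta_b^2.$$
For every step-size rule, Algorithm 1 uses $2N$ samples of $\psi$ and $N$ samples of $\phi$, and
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\kappa^3\sqrt{\frac\Delta N}+\frac{(\rho^2\kappa^5+\rho^4\kappa^9\sigma_g^2)\Delta}{N}.$$

**Remark 1.** For constant $\rho$, the sample complexity is $O(\Delta(\kappa^6\epsilon^{-4}+\kappa^9\epsilon^{-2}))$. The cap $\alpha_b$ has the order of the standard step for exact gradient descent on $F$. The ratio $\alpha_b/\alpha_l$ grows like $\sqrt N$ and does not enter the bound. For fixed $\kappa$, a lower-level ratio $\rho=o(N^{1/8})$ also leaves the leading term unchanged.

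### 3.2 Lower-level interpolation

The next theorem needs one further assumption. Its constant enters only through a logarithm.

**Assumption 4.** For some $L_H\ge1$, $\ \mathbb E\|\nabla^2g(z;\psi)-\nabla^2g(z';\psi)\|^2\le L_H^2\|z-z'\|^2$.

**Theorem 2.** Suppose Assumptions 1–4 hold with $\sigma_g=0$. Let $\rho\ge1$, $\alpha_b=c_0/\kappa^3$, $\alpha_l=\alpha_b/\rho$ and $T=\lceil C\kappa\log(2\kappa KL_HD)\rceil$. For every step-size rule, Algorithm 2 satisfies
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\lesssim\rho\Big(\frac{\kappa^3\Delta}K+\frac{\kappa\sigma_f^2}n\Big).$$

**Remark 2.** For constant $\rho$, this takes $\tilde O(\Delta\kappa^4\epsilon^{-2})$ samples of $\psi$ and $O(\Delta(\kappa^3\epsilon^{-2}+\kappa^4\sigma_f^2\epsilon^{-4}))$ samples of $\phi$. When $\sigma_f=0$, the exponent of $\epsilon$ is the deterministic one, although the sampled Hessians may have constant variance. The variance-reduced bound of [5] has order $\epsilon^{-3}$ in that case.

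### 3.3 Lower bounds

A *streaming algorithm* works in $N$ rounds. In each round it receives a fresh pair $(\phi,\psi)$ and makes at most $Q$ adaptive queries. A query returns the values and all derivatives of $f(\cdot;\phi)$ and $g(\cdot;\psi)$ at one point. The algorithm may be randomized and remembers every answer. This model allows line searches on the current sample.

**Theorem 3.** Let $\kappa\ge16$, $\Delta\ge1$, $Q\ge1$ and $\epsilon\le c\kappa^{-C}/\Delta$. In each case below, every streaming algorithm has $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$ on some instance satisfying Assumptions 1–4 with $x^0=0$ and $y^*(0)=0$.

| Case | Noise | $L_H$ | Number of rounds |
|---|---|---|---|
| (a) | $\sigma_f=0$, $\ \sigma_g\ge\kappa^C\epsilon$ | $C\kappa^2/\epsilon$ | $N\le c\Delta\kappa^6\epsilon^{-4}$ |
| (b) | $\sigma_f=\sigma_g=0$ | $\kappa$ | $N\le c\Delta\kappa^4\epsilon^{-2}/Q$ |
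| (c) | $\sigma_f\ge C\epsilon$, $\ \sigma_g=0$ | $1$ | $N\le c\Delta\kappa^4\sigma_f^2\epsilon^{-4}$ |

**Remark 3.** For every fixed $\sigma_g>0$, case (a) matches Theorem 1 up to a constant as $\epsilon\to0$. Cases (b) and (c) match the total cost in Theorem 2 up to a logarithm, for bounded $Q$ and $L_H\ge\kappa$. The order in (c) is already known in the oracle model of [4], and we include it to cover ours. Theorem 2 tolerates the value of $L_H$ in (a), so the difference between the two regimes is due to interpolation.

## 4 Conclusion

On the problem class of [1], arbitrary sample-dependent envelope steps are compatible with the optimal sample complexity. Lower-level interpolation reduces the number of lower-level samples from order $\epsilon^{-4}$ to order $\epsilon^{-2}$, up to a logarithm.

As in Theorem 3 of [1], our envelopes depend on problem constants, and the unclipped line search is not covered. The lower bounds use high dimension and do not apply to algorithms that query old samples again.

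## A Proofs of Theorems

### A.1 Useful Lemmas

**Lemma 1.** Under Assumptions 1–3 the following hold.

(i) The maps $y^*$, $z^*$, $v^*$ and $\nabla F$ are Lipschitz with constants $\kappa$, $2\kappa$, $4\kappa^3$ and $L_F=8\kappa^3$. Also $\|v^*\|\le\kappa$ and $\|\nabla F\|\le2\kappa$.

(ii) If $d=y-y^*(x)$ and $G=\langle\nabla_yg(z),d\rangle$, then
$$\max\{\|d\|^2/\kappa,\ \|\nabla_yg(z)\|^2\}\le G\le\|d\|^2,\qquad\mathbb E\|\nabla_yg(z;\psi)\|^2\le2G+4\sigma_g^2.$$

(iii) For $0\le\alpha\le1/(2L_F)$ and any $m$,
$$F(x-\alpha m)\le F(x)-\tfrac\alpha2\|\nabla F(x)\|^2-\tfrac\alpha4\|m\|^2+\tfrac\alpha2\|m-\nabla F(x)\|^2.$$

(iv) SGD on $g(x^0,\cdot)$ with step $\beta=1/(8\kappa^2)$ reaches $\mathbb E\|d\|^2\le1/\kappa$ within $\lceil8\kappa^3\log(2\kappa D^2)\rceil$ steps.

*Proof.* (i) Implicit differentiation bounds the Jacobian of $y^*$ by $\kappa$. The map $v(z)=[\nabla^2_{yy}g(z)]^{-1}\nabla_yf(z)$ is bounded by $\kappa$ and is $2\kappa^2$-Lipschitz. Hence $\nabla_xf-\nabla^2_{xy}g\,v$ is bounded by $2\kappa$ and is $4\kappa^2$-Lipschitz. Compose these maps with $z^*$.

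(ii) The bounds on $G$ are strong convexity, cocoercivity and smoothness. Cocoercivity of each sample gives $\mathbb E\|\nabla_yg(z;\psi)-\nabla_yg(z^*;\psi)\|^2\le G$. Smoothness and (1) give $\mathbb E\|\nabla_yg(z^*;\psi)\|^2\le2\sigma_g^2$.

(iii) Use $L_F$-smoothness and polarize $\langle\nabla F(x),m\rangle$.

(iv) By (ii), one step maps $\mathbb E\|d\|^2$ to at most $(1-\beta/\kappa)\mathbb E\|d\|^2+4\beta^2$. The fixed point of this recursion is $1/(2\kappa)$. ∎

Lemmas 2–4 concern Algorithm 1 with the parameters of Theorem 1, and assume $\eta N\ge1$. Their implicit constants do not depend on $c_0$. Let $\mathbb E_t$ condition on everything fixed before $(\phi_t,\psi_t)$ is drawn. Let $d_t,G_t$ be the quantities of Lemma 1(ii) at $z_t$, and define
$$e_t=q_t-\nabla_yg(z_t),\qquad p_t=v_t-v^*(x_t),\qquad\delta^k=m^k-\nabla F(x^k).$$
Let $\mathsf Y,\mathsf G,\mathsf E$ be the sums over $0\le t\le N$ of $\mathbb E\|d_t\|^2$, $\mathbb EG_t$ and $\mathbb E\|e_t\|^2$. Put
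$$\mathsf X=\sum_{t=1}^N\mathbb E\|x_t-x_{t-1}\|^2,\qquad\mathsf R=\frac{\kappa^3}\eta+(\kappa^3\eta+\rho^4\kappa^9\sigma_g^2\eta^2)N+\frac{\kappa^6}{\eta^2}\mathsf X.$$
All second moments are finite, by induction on $t$. For telescoping, set $x_{N+1}=x_N$ and $y_{N+1}=y_N-\beta_lq_N$.

**Lemma 2.** $\kappa^4\mathsf Y\lesssim\mathsf R$.

*Proof.* By Lemma 1(ii),
$$\|q_t\|^2\le2G_t+2\|e_t\|^2,\qquad2\|e_t\|\|d_t\|\le\tfrac12G_t+2\kappa\|e_t\|^2.$$
Since $\beta_b\le1/4$, every $\beta\in[\beta_l,\beta_b]$ satisfies, pathwise,
$$\|d_t-\beta q_t\|^2\le\|d_t\|^2-\beta G_t+3\kappa\beta\|e_t\|^2.$$
Apply Young's inequality with parameter $\eta/2$ to the movement of $y^*$, and use $\|d_t\|^2\le\kappa G_t$:
$$\|d_{t+1}\|^2\le\|d_t\|^2-\tfrac12\kappa\eta G_t+5\rho\kappa^2\eta\|e_t\|^2+3\kappa^2\eta^{-1}\|x_{t+1}-x_t\|^2.$$
Summing, with $\mathbb E\|d_0\|^2\le1/\kappa$, gives
$$\mathsf G\le\frac2{\kappa^2\eta}+10\rho\kappa\,\mathsf E+\frac{6\kappa}{\eta^2}\mathsf X.\tag{3}$$

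The difference $e_t-(1-\gamma)e_{t-1}$ is the conditionally centered version of
$$\nabla_yg(z_t;\psi_t)-\nabla_yg(z_{t-1};\psi_t)+\gamma\nabla_yg(z_{t-1};\psi_t).$$
Therefore
$$\mathbb E_t\|e_t\|^2\le(1-\gamma)\|e_{t-1}\|^2+2\|z_t-z_{t-1}\|^2+4\gamma^2G_{t-1}+8\gamma^2\sigma_g^2.$$
Also $\mathbb E\|e_0\|^2\le6/N\le6\eta$. Summing yields
$$\gamma\mathsf E\le6\eta+2\mathsf X+4\beta_b^2(\mathsf G+\mathsf E)+4\gamma^2\mathsf G+8\gamma^2\sigma_g^2N.$$

As $4\beta_b^2\le\gamma/2$, we can solve for $\mathsf E$ and substitute into (3). The resulting coefficient of $\mathsf G$ on the right is $80\rho\kappa(\beta_b^2/\gamma+\gamma)\le\frac14+\frac14$. Hence
$$\mathsf G\lesssim\frac1{\kappa^2\eta}+\frac{\kappa}{\eta^2}\mathsf X+\rho^4\kappa^4\eta^2\sigma_g^2N.$$
Finally, $\mathsf Y\le\kappa\mathsf G$. ∎

In the next lemma, convexity of the samples limits the noise term to order $\kappa^3$.

**Lemma 3.** $\sum_{t=1}^N\mathbb E\|p_t\|^2\lesssim\mathsf R$.

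*Proof.* Write $\hat A=\nabla^2_{yy}g(z_t;\psi_t)$, $A=\mathbb E_t\hat A$, $v^*=v^*(x_t)$ and $r=Av^*-\nabla_yf(z_t)$. Then
$$\|r\|\le2\kappa\|d_t\|,\qquad\langle v^*,Av^*\rangle\le\kappa(1+\|r\|)\le\kappa(2+\|r\|^2).$$
Since $0\preceq\hat A\preceq I$, we have $\mathbb E_t\hat A^2\preceq A$. With $s=\kappa\eta\le1/6$,
$$\begin{aligned}\mathbb E_t\|v_{t+1}-v^*\|^2&\le\|p_t\|^2-2s\langle p_t,Ap_t+r\rangle+3s^2\big(\langle p_t,Ap_t\rangle+\langle v^*,Av^*\rangle+2\big)\\&\le(1-\eta)\|p_t\|^2+10\eta\kappa^4\|d_t\|^2+12\kappa^3\eta^2.\end{aligned}$$
The second line uses $2\|p_t\|\|r\|\le\frac12\langle p_t,Ap_t\rangle+2\kappa\|r\|^2$. Young's inequality and Lemma 1(i) now give
$$\mathbb E\|p_{t+1}\|^2\le(1-\tfrac\eta2)\mathbb E\|p_t\|^2+C\,\mathbb E\big[\eta\kappa^4\|d_t\|^2+\kappa^3\eta^2+\kappa^6\eta^{-1}\|x_{t+1}-x_t\|^2\big].$$
Sum over $t$, and use $\|p_1\|\le\kappa$ and Lemma 2. ∎

The last lemma controls the direction error with the weights $T_k$, even though these may depend on that error.

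**Lemma 4.** $\mathsf M:=\mathbb E\sum_kT_k\|\delta^k\|^2\lesssim\mathsf R$.

*Proof.* Write $h_t=\nabla F(x_t)+b_t+n_t$, where $n_t=h_t-\mathbb E_th_t$. Then
$$\|b_t\|\le2\kappa\|d_t\|+\|p_t\|,\qquad\mathbb E_t\|n_t\|^2\le8\kappa^2+4\|p_t\|^2.$$
Put $\omega=\eta T_k$, so that $\omega\le\frac12+\eta\le1$. The points $x_t$, $t\in I_k$, lie in order on the segment from $x^k$ to $x^{k+1}$. Consequently
$$\Big\|\delta^{k+1}-(1-\omega)\delta^k-\eta\sum_{t\in I_k}n_t\Big\|\le\sum_{t\in I_k}\big(\eta\|b_t\|+L_F\|x_t-x_{t-1}\|\big).$$

Let $\mathbb E^k$ condition on the history up to and including the choice of $\alpha_k$. This fixes $\delta^k$ and $I_k$, and the $n_t$ with $t\in I_k$ remain martingale differences. Young's inequality with parameter $\omega$, followed by Cauchy–Schwarz, gives
$$\mathbb E^k\|\delta^{k+1}\|^2\le(1-\eta T_k)\|\delta^k\|^2+\mathbb E^k\sum_{t\in I_k}\Big(2\eta^2\|n_t\|^2+4\eta\|b_t\|^2+\frac{4L_F^2}\eta\|x_t-x_{t-1}\|^2\Big).$$
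After termination, set $T_k=0$ and freeze $\delta^k$. Sum over $k<N$, take expectations and divide by $\eta$. The claim follows from $\|\delta^0\|\le2\kappa$ and Lemmas 2 and 3. ∎

### A.2 Proof of Theorem 1

We show that
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{\kappa^3\Delta}{\eta N}+\kappa^3\eta+\rho^4\kappa^9\sigma_g^2\eta^2.\tag{4}$$
If $\eta N<1$, this follows from $\|\nabla F\|\le2\kappa$.

Otherwise, note that $\alpha_lT_k/2\le\alpha_k\le\alpha_lT_k$. In particular,
$$\mathsf X=\mathbb E\sum_k\frac{\alpha_k^2}{T_k}\|m^k\|^2\le\alpha_l\,\mathbb E\sum_k\alpha_k\|m^k\|^2.$$
For $c_0\le1/16$, Lemma 1(iii) applies pathwise to every outer step. Summing it and using Lemma 4 gives
$$\mathbb E\sum_kT_k\|\nabla F(x^k)\|^2+\frac{\mathsf X}{\alpha_l^2}\le\frac{4\Delta}{\alpha_l}+2\mathsf M\le\frac{4\Delta}{\alpha_l}+C\mathsf R.$$
The last term of $\mathsf R$ equals $4c_0^2\mathsf X/\alpha_l^2$, so it is absorbed on the left when $c_0$ is small. Dividing by $N$ proves (4). Substituting $\eta$ proves the theorem. ∎

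### A.3 Proof of Theorem 2

Put $\vartheta=e^{-T/(2\kappa)}$. For a large enough $C$, the choice of $T$ gives $\vartheta KT^2L_H^2D^2\le1/4$. In this proof,
$$d^k=y^k-y^*(x^k),\qquad\mathsf Y=\sum_{k<K}\mathbb E\|d^k\|^2,\qquad\mathsf X=\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2.$$

**Lower level.** We use the argument of [7]. Abbreviate $g_\psi=g(x^k,\cdot\,;\psi)$, which is minimized at $y^*$ almost surely. By the upper bound in (2),
$$\|d-\beta\nabla g_\psi(y)\|^2\le\|d\|^2-2\beta\big[\langle\nabla g_\psi(y),d\rangle-g_\psi(y)+g_\psi(y^*)\big].$$
The bracket is nonnegative, so we may replace $2\beta$ by 1. Its mean is at least $\|d\|^2/(2\kappa)$. Thus $T$ steps contract the mean squared error by $\vartheta$. It follows that $\mathsf Y\le\vartheta D^2+2\vartheta\mathsf Y+2\vartheta\kappa^2\mathsf X$, and so
$$\mathsf Y\le4\vartheta(D^2+\kappa^2\mathsf X).\tag{5}$$

**Upper-level average.** Let $e^k=a^k-\nabla f(z^*(x^k))$, with $x^{-1}=x^0$. The sampling noise in step 2 is conditionally centered. Convexity of the squared norm therefore gives
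$$\mathbb E\|e^k\|^2\le(1-\tfrac1\kappa)\mathbb E\|e^{k-1}\|^2+8\kappa^3\mathbb E\|x^k-x^{k-1}\|^2+\tfrac2\kappa\mathbb E\|d^k\|^2+\frac{\sigma_f^2}{\kappa^2n}.$$
Since $\|e^{-1}\|\le1$,
$$\sum_{k<K}\mathbb E\|e^k\|^2\le\kappa+8\kappa^4\mathsf X+2\mathsf Y+\frac{K\sigma_f^2}{\kappa n}.\tag{6}$$

**Cancellation.** Since $\sigma_g=0$, almost surely $\nabla_yg(x,y^*(x);\psi)=0$ on a countable dense set of $x$, and hence for all $x$. Let $J$ be the Jacobian of $y^*$ at $x^k$, and let $z^*=z^*(x^k)$. Differentiation gives
$$\nabla^2_{xy}g(z^*;\psi)+J^\top\nabla^2_{yy}g(z^*;\psi)=0\quad\text{almost surely}.\tag{7}$$

The linear map $(h,v)\mapsto h+J^\top v$ has norm at most $2\kappa$ and sends $\nabla f(z^*)$ to $\nabla F(x^k)$. Since $\|\nabla f(z^*)\|\le1$, its value at the start of step 3 is within $2\kappa\|e^k\|$ of $\nabla F(x^k)$.

Throughout step 3 we have $\|v\|\le1$. By (7), one update changes $h+J^\top v$ by at most
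$$2\kappa\,\|\nabla^2g(z^k;\psi)-\nabla^2g(z^*;\psi)\|.$$
Moreover, $(I-\hat A)^2\preceq I-\hat A$ for $0\preceq\hat A\preceq I$, so the final $v$ satisfies $\mathbb E\|v\|^2\le(1-1/\kappa)^T\le\vartheta$. With Assumption 4, these three estimates give
$$\mathbb E\|h^k-\nabla F(x^k)\|^2\lesssim\kappa^2\big(\mathbb E\|e^k\|^2+T^2L_H^2\,\mathbb E\|d^k\|^2+\vartheta\big).$$
By (5) and (6), the sum $\mathsf M$ of the left sides satisfies $\mathsf M\lesssim\kappa^3+\kappa^6\mathsf X+K\kappa\sigma_f^2/n$.

**Descent.** Summing Lemma 1(iii) gives
$$\frac1\rho\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2+\frac{\mathsf X}{2\alpha_b^2}\le\frac{2\Delta}{\alpha_b}+\mathsf M.$$
For small $c_0$, the term $\kappa^6\mathsf X$ is absorbed on the left. ∎

### A.4 Proof of Theorem 3

The auxiliary notation in this section is independent of that in A.1–A.3.

#### A.4.1 The tree function

Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,1/4]$, equals 1 on $[1/2,\infty)$, and satisfies $\chi'\ge\min\{\chi,1-\chi\}$. The primitive of a symmetric unimodal bump of mass one has these properties. Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-4,4]$. Let $\operatorname{sq}(u)=u/\sqrt{1+\|u\|^2}$. This map is 1-Lipschitz, and its first three derivatives have dimension-free bounds.

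Take a complete binary tree of height $S$. A node $a$ has height $s(a)$, with leaves at height 0, and an internal node has children $a0,a1$. Each node carries a block of variables $u_a\in\mathbb R^m$ and a unit vector $\theta_a\in\mathbb R^m$, called its *key*. Put
$$r_s=2^{2s/3},\qquad t_a=\langle\theta_a,\operatorname{sq}(u_a/r_{s(a)})\rangle,\qquad\chi_a=\chi(t_a).$$
Define $U_0=1$, $H_s=U_s+r_{s+1}+2^{s/6}r_s$ and $U_{s+1}=2H_s+r_{s+1}$. Then $U_s,H_s\le C2^s$.

Set $\Psi_a=t_a$ at a leaf. At a node of height $s+1$, set
$$\Psi_a=(1-\chi_{a0})\Psi_{a0}+\chi_{a0}\big\{H_s+(1-\chi_{a1})\Psi_{a1}+\chi_{a1}(H_s+r_{s+1}t_a)\big\}.\tag{8}$$
By induction, $-1\le\Psi_a\le U_{s(a)}$. Let $\Psi=\Psi_{\rm root}$.

Equation (8) describes a random walk from the root. At an internal node $a$, the walk *tests* $a0$ and moves there with probability $1-\chi_{a0}$. Failing that, it tests $a1$ and moves there with probability $1-\chi_{a1}$. Failing both, it stops at $a$. It always stops at a leaf. Let $\pi_a$, $p_a$ and $\varpi_a$ be the probabilities of visiting, stopping at and testing $a$.

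Regard $\Psi$ as a function of the variables $t_a$. Differentiating (8) and using the definition of $H_s$ gives, for $s=s(a)$,
$$\partial_a\Psi\ge r_s\big(p_a+2^{s/6}\varpi_a\chi'(t_a)\big)\ge0.\tag{9}$$
If $a$ is not the root and $t_a\ge1/2$, then $\chi'(t_a)=\pi_a=0$, and so $\partial_a\Psi=0$.

Unrolling (8) gives $\Psi=\sum_{s=0}^S\Psi^{(s)}$, where $\Psi^{(0)}=\sum_{\text{leaves}}\pi_at_a$ and, for $s\ge1$,
$$\Psi^{(s)}=\sum_{s(a)=s}\pi_a\chi_{a0}\big\{H_{s-1}+\chi_{a1}(H_{s-1}+r_st_a)\big\}.$$

We add penalties to exclude distant stationary points. Let $u_{\le s}$ collect the blocks of height at most $s$. Put $\lambda=1/400$ and $R_s=M2^s$, where $M\ge4$ is an absolute constant fixed in Lemma 6. Define
$$P_s=\frac{\lambda R_s^2}{r_s}\,\varphi_s\Big(\frac{\|u_{\le s}\|^2}{R_s^2}\Big),\qquad\varphi_s(t)=\frac t{1+t}\ \ (s<S),\qquad\varphi_S(t)=\sqrt{1+t}.$$
Let $s_0=\lceil3\log_2\kappa\rceil$, which will be less than $S$, and let $\Gamma=\zeta(\|u_{\le s_0}\|^2/R_{s_0}^2)$. The hard function is
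$$\Phi=\sum_{s=0}^SP_s-\Gamma\Psi^{(0)}-\sum_{s=1}^S\Psi^{(s)}.\tag{10}$$
Each penalty is minimized at 0, so $\Phi(0)-\inf\Phi\le C2^S$. We assign the *scale* $R_s$ to $P_s$, and the scale $r_s$ to the other summand of index $s$.

**Lemma 5.** A summand $\Theta$ of (10) with index $s$ and scale $\varrho$ satisfies
$$\|\nabla^j\Theta\|\le C2^{-s/3}\varrho^{2-j}\quad(0\le j\le3),\qquad\|\nabla\Theta\|\le C2^{s/3},$$
except for $j=0$ when $\Theta=P_S$. Only the constants for the penalties depend on $M$.

*Proof.* For a direction $d$, let $d_{(i)}$ be its part at height $i$, and put $|d|_s=\sum_{i\ge s}\|d_{(i)}\|/r_i$. We claim that, for $j\le3$,
$$\sum_{s(a)=s}\big|\nabla^j\pi_a[d_1,\dots,d_j]\big|\le C\prod_{l=1}^j|d_l|_s.\tag{11}$$

The probability $\pi_a$ is a product of one transition factor for each height $s\le i<S$. For a fixed parent, the two possible factors are nonnegative and sum to at most 1. They depend on two blocks of height $i$, and their $j$th derivatives are at most $Cr_i^{-j}$.

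Expand by Leibniz's rule, assigning each direction to a height, and sum over $a$ from the bottom up. An undifferentiated height contributes at most 1. Each of the at most three other heights contributes at most $C\prod\|(d_l)_{(i)}\|/r_i$, with the product taken over its directions. Summing over the assignments proves (11).

Since $|d|_s\le C\|d\|/r_s$, we obtain $\|\nabla^j\Psi^{(s)}\|\le C2^sr_s^{-j}$. The same holds for $\Gamma\Psi^{(0)}$. Rescaling gives $\|\nabla^jP_s\|\le Cr_s^{-1}R_s^{2-j}$. These bounds imply the lemma. ∎

**Lemma 6.** If $M$ is large enough, then $t_{\rm root}\le1/2$ implies $\|\nabla\Phi(u)\|>\lambda/3$.

*Proof.* Suppose $\|\nabla\Phi(u)\|\le\lambda/3$. In a block of height $s$, the total penalty has gradient $\Lambda_su_a$, where $\Lambda_s=\sum_{i\ge s}2\lambda\varphi_i'/r_i$. The sequence $\Lambda_s$ is nonincreasing and satisfies $\Lambda_s\le6\lambda/r_s$. If $\|u_{\le s}\|\le R_s$, then also $\Lambda_s\ge\lambda/(2r_s)$.

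*Step 1: $\|u_{\le s}\|\le R_s$ for all $s$.* Otherwise take the largest $s$ for which this fails. The penalty gradient in $u_{\le s}$ has norm at least $\Lambda_{s+1}R_s$ if $s<S$, and at least $\lambda R_S/(\sqrt2r_S)$ if $s=S$. Both are at least $\lambda M2^{s/3}/4$.

Among the other summands, only those of index at most $s+1$ depend on $u_{\le s}$. Their gradients total at most $C2^{s/3}$, with $C$ independent of $M$. This is a contradiction for large $M$. It follows that $\Gamma=1$ near $u$, and that $\Lambda_sr_s\in[\lambda/2,6\lambda]$ for all $s$.

*Step 2: $\partial_a\Psi\le18\lambda r_s$ for every node $a$ of height $s$.* We may assume $\partial_a\Psi>0$, so that $t_a\le1/2$. With $\bar u=u_a/r_s$,
$$\nabla_{u_a}\Phi=\Lambda_sr_s\bar u-r_s^{-1}\,\partial_a\Psi\;\nabla\!\operatorname{sq}(\bar u)\,\theta_a.$$
The matrix $\nabla\!\operatorname{sq}(\bar u)$ has eigenvalue $(1+\|\bar u\|^2)^{-3/2}$ along $\bar u$, and $(1+\|\bar u\|^2)^{-1/2}$ on $\bar u^\perp$.

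If $\|\bar u\|\ge1$, then $t_a\le1/2$ forces the angle between $\theta_a$ and $\bar u$ to be at least $45^\circ$. Shrinking the radial component preserves this property. Hence $\|\nabla_{u_a}\Phi\|\ge\lambda/(2\sqrt2)>\lambda/3$, which is impossible. So $\|\bar u\|<1$, and
$$\partial_a\Psi/r_s\le2^{3/2}(6\lambda+\lambda/3)\le18\lambda.$$

*Step 3.* Follow the path that takes a most likely outcome at each test. It contains at most two tests at each height. By (9) and Step 2, the walk first leaves this path at the test of $a$ with probability
$$\varpi_a\min\{\chi_a,1-\chi_a\}\le18\lambda2^{-s(a)/6}.$$
It follows the whole path with probability $p_b\le18\lambda$, where $b$ is the final node. Therefore
$$1\le18\lambda\Big(1+2\sum_{s\ge0}2^{-s/6}\Big)<360\lambda<1,$$
a contradiction. ∎

#### A.4.2 The bi-level instances

Put $\nu=2/\kappa$ and $\tau=192\epsilon/(\lambda\kappa)$. For a large absolute constant $C_1$, let $\ell=C_1\tau/\kappa$ in cases (a) and (b), and let $\ell=C_1\tau$ in case (c). Let $S$ be the largest integer with $C\ell\tau2^S\le\Delta$. Then
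$$2^S\asymp\Delta\kappa^3\epsilon^{-2}\ \text{ in (a) and (b)},\qquad2^S\asymp\Delta\kappa^2\epsilon^{-2}\ \text{ in (c)}.$$
The hypothesis on $\epsilon$ ensures $S>s_0$. It also makes $\tau2^{S/3}\lesssim(\Delta\epsilon)^{1/3}$ small, and makes $\tau$ smaller than any fixed power of $1/\kappa$ needed below.

**Mean functions in (a) and (b).** Split $\Phi=\Phi_{\rm lo}+\Phi_{\rm hi}$ into the summands of index at most $s_0$ and the rest. For a scalar $w$, define
$$W(u,w)=\sum_\Theta w\,\zeta(w/\varrho)\,\Theta(u),$$
where $\Theta$ ranges over the signed summands of $\Phi_{\rm lo}$ and $\varrho\ge1$ is its scale. Then $W=w\Phi_{\rm lo}$ for $|w|\le2$. The $j$th derivative of $w\zeta(w/\varrho)$ is at most $C\varrho^{1-j}$. Lemma 5 therefore gives
$$\|\nabla^3W\|\le C,\qquad\|\nabla^2\Phi_{\rm hi}\|\le C/\kappa,\qquad\|\nabla\Phi_{\rm hi}\|\le C2^{S/3}.$$
All derivatives of $W$ and $\Phi_{\rm lo}$ of order at most three, including their values, are at most $\kappa^C$.

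Write $y=\ell(u,w)$. With $\iota=0$ in (a) and $\iota=1$ in (b), define
$$f=\tfrac\ell2\big(w+\tau\Phi_{\rm hi}(u)\big),\qquad g=\ell^2\tilde g(u,w)-\tfrac\ell4\langle x,u\rangle,$$
$$\tilde g=\nu\Big(\tfrac12\|u\|^2+\tfrac12w^2-\tau W+\tfrac\iota2\tau^2\Phi_{\rm lo}^2\Big).$$
The preceding bounds give $\|\nabla^2\tilde g-\nu I\|\le\nu/16$ and $\|\nabla f\|\le1$. For large $C_1$, they also give $\|\nabla^3g\|\le C\nu\tau/\ell\le1$ and $\|\nabla^2f\|\le C\tau/(\kappa\ell)\le1$.

In the region $|w|<2$, the lower-level optimality conditions are
$$w=\tau\Phi_{\rm lo}(u),\qquad u-(1-\iota)\tau^2\Phi_{\rm lo}(u)\nabla\Phi_{\rm lo}(u)=\frac{\kappa x}{8\ell}.$$
By contraction, the second equation has a unique solution $u^*(x)$. The corresponding $w$ has $|w|\le1$, so this is the global minimizer. Moreover, $\|u^*(x)-\kappa x/(8\ell)\|\le1/4$, and all singular values of the Jacobian of $u^*$ are at least $\kappa/(16\ell)$. Since $\Phi_{\rm lo}(0)=0$, we have $y^*(0)=0$.

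Thus $F=\frac12\ell\tau\,\Phi\circ u^*$ and $F(0)-\inf F\le\Delta$. By Lemma 6,
$$t_{\rm root}\Big(\frac{\kappa x}{8\ell}\Big)<\frac14\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\frac{\kappa\tau\lambda}{96}=2\epsilon.\tag{12}$$

In both cases the upper level is exact, and the lower-level samples modify only $\tilde g$. The bilinear term of $g$ has Hessian norm $1/4$. For Assumption 1 it therefore suffices to check $0\preceq\nabla^2\tilde g(\cdot;\psi)\preceq\frac34I$.

**Samples in (a).** For vectors $\xi=(\xi_a)$ indexed by the leaves, put
$$\mathcal L_\xi=w\zeta(w)\,\Gamma\sum_{\text{leaves}}\pi_a\langle\xi_a,\operatorname{sq}(u_a)\rangle,\qquad\mathcal B=\frac{R_{s_0}^2}4\sqrt{1+\frac{\|u_{\le s_0}\|^2+w^2}{R_{s_0}^2}}.$$
Here $\pi_a$ is always computed from the true keys. Let $\varsigma=c_1/\tau\ge8$, where $c_1$ is a small absolute constant. Draw independent $\xi_a\sim\mathcal N(0,\varsigma^2I/m)$, and replace by zero any whose norm exceeds $2\varsigma$. Independently draw $b\sim\mathrm{Bernoulli}(\nu)$, and set
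$$\tilde g(\cdot;\psi)=\big(\tilde g-\nu\tau\mathcal L_\theta-\nu\mathcal B\big)+b\big(\tau\mathcal L_{\theta+\xi}+\mathcal B\big).\tag{13}$$
This is unbiased. Subtracting $\nu\tau\mathcal L_\theta$ removes from $\tilde g$ exactly the contribution of $\Gamma\Psi^{(0)}$.

We have $0\preceq\nabla^2\mathcal B\preceq\frac14I$. Hence the Hessian of the first bracket lies between $\frac58\nu I$ and $\frac98\nu I$. Split a direction as $d=(d',d'')$, where $d'$ is its $(u_{\le s_0},w)$ part. On the support of $\mathcal L_{\theta+\xi}$,
$$\nabla^2\mathcal B[d,d]\ge\tfrac14\,6^{-3/2}\|d'\|^2\ge\tfrac1{60}\|d'\|^2.$$
By (11) and $r_{s_0}\ge\kappa^2$, for small $c_1$,
$$\tau\,|\nabla^2\mathcal L_{\theta+\xi}[d,d]|\le Cc_1\big(\|d'\|+\kappa^{-2}\|d''\|\big)^2\le\tfrac1{60}\|d'\|^2+\tfrac\nu8\|d''\|^2.$$
Thus every sample has Hessian between $\frac1\kappa I$ and $\frac34I$.

The gradient of $\tilde g(\cdot;\psi)-\tilde g$ is at most $CR_{s_0}\le C\kappa^3$. Strong convexity of the sample then bounds the gap in (1) by $C\kappa^7\ell^2\le\sigma_g^2$. The third derivatives of (13) are at most $C$, so Assumption 4 holds with $L_H=C\kappa^2/\epsilon$.

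**Samples in (b).** Draw $b\sim\mathrm{Bernoulli}(2\nu)$ and set
$$\tilde g(\cdot;\psi)=\tfrac\nu2\|u\|^2+\tfrac b2\Big(\tfrac12w^2-\tau W+\tfrac12\tau^2\Phi_{\rm lo}^2\Big).$$
This is unbiased. Its Hessian lies between $0$ and $\frac34I$, because $\tau\kappa^C\le\nu$. Near the lower-level solution, the bracket equals $\frac12(w-\tau\Phi_{\rm lo})^2$, whose gradient vanishes at that solution. Every sample of $g$ is therefore minimized at $y^*(x)$, and $\sigma_g=0$. Its third derivatives are at most $1/(2\nu)\le\kappa$.

**Case (c).** Let $y=\ell u$, and take
$$g=\tfrac\nu2\|y\|^2-\tfrac14\langle x,y\rangle,\qquad f=\tfrac12\ell\tau\Phi(u),$$
with $g$ exact. Then $u^*(x)=\kappa x/(8\ell)$, and Lemmas 5 and 6 give Assumption 2 and (12).

To sample $f$, replace $\Psi^{(0)}$ by $\sum_{\text{leaves}}\pi_a\langle\theta_a+\xi_a,\operatorname{sq}(u_a)\rangle$. Draw $\xi$ as in (a), with $\varsigma=c_1\sigma_f/\tau\ge8$. By (11), the gradient noise is at most $C\tau\varsigma\le\sigma_f$. In this case put $b=1$ in every round.

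#### A.4.3 Hiding the keys

Draw the keys independently and uniformly from $\{\pm m^{-1/2}\}^m$. Order the nodes in post-order: left subtree, right subtree, then the node itself.

A key $\theta_a$ enters the instance only through $\chi_a$ and through a term linear in $\theta_a$ that is multiplied by $p_a$. Unless $a$ is the first node, $p_a$ contains the factor $\chi_{a^-}$, where $a^-$ is the predecessor of $a$. Indeed, for an internal node, $a^-$ is its right child. For a leaf, $a^-$ is the left sibling of the lowest right child on its path from the root.

For a leaf $j$, define the *$j$-truncated oracle* by replacing $\chi_a$ with 0 for all $a\ge j$. It has the following properties.

- It agrees with the true oracle at every point where $t_a<1/4$ for all $a\ge j$.
- It does not depend on the keys after $j$.
- It depends on $\theta_j$ only in rounds with $b=1$. In (a) and (c), it then does so only through $\theta_j+\xi_j$.

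We may assume that there are exactly $Q$ queries per round. Run the algorithm against truncated oracles, using the Gaussian $\xi_a$ without replacing large ones by zero. Start with $j$ equal to the first leaf. In (a) and (c), move to the next leaf after every $n_0=\lfloor\varsigma^2/64\rfloor$ rounds with $b=1$. In (b), move after every query made in a round with $b=1$. Treat the output as a final query at $u=\kappa\hat x/(8\ell)$.

The expected number of moves is at most $\nu N/n_0$ in (a), $2\nu QN$ in (b), and $N/n_0$ in (c). Here $n_0\asymp\kappa^2\epsilon^{-2}$ in (a), and $n_0\asymp\kappa^2\sigma_f^2\epsilon^{-2}$ in (c). Under the stated bounds on $N$, each expectation is at most $2^S/4$. By Markov's inequality, the leaves are exhausted with probability at most $1/4$. We abandon the run if this happens.

Condition on the algorithm's seed and on all the variables $b$, which fix the schedule of moves. Consider a query made at leaf $j$, and condition also on the keys and noises of the earlier nodes. The query is independent of $\theta_a$ for $a>j$, and in (b) also for $a=j$. For such $a$, Hoeffding's inequality gives
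$$\mathbb P(t_a\ge1/4)\le e^{-m/32}.$$

In (a) and (c), the query depends on $\theta_j$ through at most $n_0$ independent vectors with law $\mathcal N(\theta_j,\varsigma^2I/m)$. If those vectors had mean zero, the same Hoeffding bound would apply. Under that reference law, the likelihood ratio has second moment at most $e^{n_0m/\varsigma^2}\le e^{m/64}$. Cauchy–Schwarz gives
$$\mathbb P(t_j\ge1/4)\le e^{m/128}\,e^{-m/64}=e^{-m/128}.$$

There are at most $NQ+1$ queries and fewer than $2^{S+1}$ nodes. Also $\mathbb P(\|\xi_a\|>2\varsigma)\to0$ as $m\to\infty$. Choose $m$ so large that, with probability at least $3/4$, no noise vector exceeds $2\varsigma$ and every query has $t_a<1/4$ for all $a\ge j$.

With probability at least $1/2$, this event holds and the leaves are not exhausted. By induction over the queries, the truncated run then coincides with the true run. The root is the last node, so (12) gives $\|\nabla F(\hat x)\|\ge2\epsilon$. Averaging over the keys, some fixed instance has $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$. ∎
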